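# Sharp Selection and Estimation Bounds for Sparse Regression by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse regression by projection estimates the direction of a coefficient vector with a squared $l_1$ penalty and a ridge penalty, and then fits its length by least squares. Qi, Luo, Carroll and Zhao stated sufficient conditions for it to be consistent in both model selection and parameter estimation. We determine the smallest estimation error that is compatible with correct signs, over all values of both tuning parameters, including data-dependent ones. For a class of fixed designs containing theirs, we give matching finite-sample bounds that hold for every error distribution, and hence a necessary and sufficient condition for simultaneous consistency. For standard Gaussian designs with $q$ relevant predictors, the smallest squared error is asymptotically $\{q+2(q-\|\beta\|_1^2/\|\beta\|_2^2)\log(p-q)\}/\{n-2q\log(p-q)\}$. The method can therefore select the true model and attain the oracle rate in problems where every Lasso or elastic net estimate with correct signs is inconsistent. We also correct the tuning range of the earlier theorem and remove its restriction on $p$.

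**Some Key Words:** Elastic net; Model selection consistency; Oracle rate; Shrinkage bias; Sparse regression by projection.

**Short title:** Sharp Bounds for Regression by Projection

## 1 Introduction

Sign recovery by $l_1$ penalization is well understood. Conditions for the Lasso were given by Zhao and Yu (2006), Wainwright (2009) and Lahiri (2021), and for the elastic net (Zou and Hastie, 2005) by Jia and Yu (2010). A penalty large enough to exclude every irrelevant predictor also biases the relevant coefficients. Lahiri (2021) showed that, under general conditions, the Lasso cannot be both selection consistent and $\sqrt n$-consistent, and Bellec (2018) gave lower bounds on the bias of convex penalized estimates. The usual remedies are concave penalties (Fan and Li, 2001) and a second regression on the selected variables (Liu and Yu, 2013; Liu, 2026).

Qi *et al.* (2015) proposed to refit a single number, the length of the estimate. Their Theorem 3.2 asserts selection and estimation consistency for polynomially growing $p$. It gives no rate of estimation and no converse, and its conclusion is the same with and without the refitted length. The closest later work is by Hagiwara (2018), who applied essentially the same scalar to the Lasso with $p\le n$ and derived an unbiased risk estimate, and by Yu and Bien (2019), who obtained prediction and variance estimation bounds for the squared $l_1$ penalty. These papers do not determine how accurate the rescaled estimate can be when its signs are correct.

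In this paper, we answer that question. Suppose that there are $q$ relevant predictors, and that the noise level which the penalty must exceed has the usual order $(\log p/n)^{1/2}$. Under the conditions of Section 3, the smallest squared errors compatible with correct signs have the orders

$$
\frac{q\log p}{n}\quad\text{for the Lasso and elastic net},\qquad \frac{q+\Delta^2\log p}{n}\quad\text{for regression by projection}.
$$

Here $\Delta^2=O(q)$ is an explicit quantity. It vanishes when the relevant predictors are orthonormal and the coefficients have equal magnitudes. It also vanishes for arbitrary positive coefficients when the relevant predictors are positively equicorrelated. Our lower bounds hold for all tuning parameters at once, and in the main cases we obtain the exact constant.

Signs are verified by the optimality-condition argument of Zhao and Yu (2006) and Wainwright (2009). The new tool is an identity for the projected estimate, which reduces the search over tuning parameters to a convex program in two variables.

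Section 2 sets up the problem. Fixed designs are treated in Section 3 and Gaussian designs in Section 4. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

## 2 Regression by projection

### 2.1 The model and the estimates

Let $y=X\beta+\varepsilon$, where $X=(X_1,X_2)$ is $n\times p$ and exactly the first $q$ coordinates of $\beta$, those corresponding to $X_1$, are nonzero, with $1\le q<p$. We identify a vector whose last $p-q$ coordinates vanish with its first $q$ coordinates. Let $s\in\{-1,1\}^q$ be the sign vector of $\beta$ and $\beta_{\min}=\min_{j\le q}|\beta_j|$. The Euclidean and operator norms are written $\|\cdot\|$.

For $\tau\ge0$ and $0\le\lambda\le1$, the two estimates of Qi *et al.* (2015) are

$$
\hat\beta\in\arg\min_v\ \|y-Xv\|^2+\tau\{(1-\lambda)\|v\|^2+\lambda\|v\|_1^2\},\qquad
\hat\gamma=\frac{y^TX\hat\beta}{\|X\hat\beta\|^2}\,\hat\beta, \tag{2.1}
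$$

with $\hat\gamma=0$ if $X\hat\beta=0$. Optimality along the ray through $\hat\beta$ shows that the multiplier is at least one, so projection does not change signs. We write

$$a=\tau(1-\lambda)/n,\qquad b=\tau\lambda/n .$$

The following condition is assumed throughout Sections 2 and 3.

**Condition 1.** *The eigenvalues of $C=X_1^TX_1/n$ lie in $[M_2,M_1]$, for fixed $0<M_2\le M_1$.*

The letters $\eta$ and $K$ denote small and large positive constants depending only on $M_1$ and $M_2$. Define

$$
\xi=C^{-1}X_1^T\varepsilon/n,\quad z=\beta+\xi,\quad W=X_2^T(y-X_1z)/n,\quad R=X_2^TX_1C^{-1}/n,\quad H=C^{-1}-\frac{\beta\beta^T}{\beta^TC\beta}.
$$

Thus $z$ is the oracle least squares estimate and $\xi$ is its error. Let $\rho$ be the largest Euclidean norm of a row of $R$. The matrix $H$ satisfies $0\preceq H\preceq C^{-1}$, and its null space is spanned by $C\beta$.

### 2.2 Connection with the elastic net

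By the optimality conditions, a vector $u$ with the signs of $\beta$ solves (2.1) if and only if

$$
C(z-u)=au+ts,\qquad \|W+R(au+ts)\|_\infty\le t, \tag{2.2}
$$

where $t=b\|u\|_1$. If the inequality is strict, the solution is unique. This is clear for $a>0$. For $a=0$, all solutions share their fitted values and $l_1$ norm, so they all vanish on the last $p-q$ coordinates, and $C$ is nonsingular.

Conditions (2.2) also characterize the minimizers of the elastic net criterion $\|y-Xv\|^2/n+a\|v\|^2+2t\|v\|_1$; see Yu and Bien (2019) for this correspondence when $a=0$. Let $\mathcal U$ be the set of vectors that have the signs of $\beta$ and satisfy (2.2) for some $a,t\ge0$. Put

$$
\mathcal E_\beta=\inf_{u\in\mathcal U}\|u-\beta\|,\qquad
\mathcal E_\gamma=\inf_{u\in\mathcal U}\Big\|\frac{y^TXu}{\|Xu\|^2}\,u-\beta\Big\|,
$$

with $\inf\emptyset=\infty$. Then $\mathcal E_\beta$ is the smallest error of any Lasso or elastic net estimate with correct signs, and $\mathcal E_\gamma$ is the corresponding quantity for regression by projection. A lower bound on either applies to every tuning rule, even one that knows $\beta$.

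## 3 Sparse regression by projection with fixed designs

### 3.1 The smallest error compatible with correct signs

Let $V$ be the value of the convex program

$$
\min_{t,\alpha\ge0}\ \|Hg\|,\quad\text{subject to}\quad g=ts+\alpha\beta,\quad \|W+Rg\|_\infty\le t,\quad \beta^Tg\le\beta^TC\beta. \tag{3.1}
$$

Our first result is deterministic, so it applies to every error distribution and every $p$.

**Theorem 3.1.** *Suppose that $\rho\sqrt q\le\eta$ and $\sqrt q\,\|W\|_\infty\le\eta\|\beta\|$. Let $Q$ be the orthogonal projection onto the span of $\beta$, $C^{-1}\beta$ and $C^{-1}s$. Then $V\le2\|Hs\|\,\|W\|_\infty$, and the following hold.*

*(a) $\mathcal E_\gamma\ge K^{-1}(\|\xi\|+V)-\|Q\xi\|$.*

*(b) If $\|\xi\|+V\le\eta\beta_{\min}$, then $\mathcal E_\gamma\le K(\|\xi\|+V)$.*

*(c) $\mathcal E_\beta\ge\sqrt q\,\|W\|_\infty/(2M_1)-\|\xi\|$.*

For uncorrelated centered errors with bounded variance, $\|Q\xi\|=O_P(n^{-1/2})$, because $Q$ has rank at most three. Parts (a) and (b) then identify $\mathcal E_\gamma$ up to constant factors and this term. Since $\|\beta\|\ge\sqrt q\,\beta_{\min}$, they give the following criterion at once.

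**Corollary 3.1.** *For such errors, suppose that $\rho\sqrt q\to0$, $\|W\|_\infty=o_P(\beta_{\min})$ and $\liminf\beta_{\min}>0$. Then $\mathcal E_\gamma\to0$ in probability if and only if $\|\xi\|+V\to0$ in probability.*

### 3.2 Choices of tuning parameters

We next describe the estimates at a given $(\tau,\lambda)$. Let $A=aI+bss^T$ and $\bar t=b\|\beta\|_1$, so that $A\beta=a\beta+\bar ts$. Define

$$
\delta=a+bq+\beta_{\min}^{-1}\min\big\{\|\xi\|+\|HA\beta\|,\ \ \|\xi\|_\infty+\bar t\,\|C^{-1}s\|_\infty+a\|\beta\|\big\}.
$$

**Theorem 3.2.** *Suppose that $\delta\le\eta$ and*

$$
\|W+RA\beta\|_\infty+K\big\{\delta\bar t\,(1+\|Rs\|_\infty)+a\rho(\|\xi\|+\|A\beta\|)\big\}<\bar t. \tag{3.2}
$$

*Then $\hat\beta$ is unique, both estimates have the signs of $\beta$, and*

$$
\begin{aligned}
\|\hat\beta-\beta-(\xi-C^{-1}A\beta)\|&\le K\delta(\|\xi\|+\|A\beta\|),\\
\|\hat\gamma-\beta-(\xi-HA\beta)\|&\le K\delta(\|\xi\|+\|HA\beta\|).
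\end{aligned}\tag{3.3}
$$

Projection therefore replaces $C^{-1}$ by $H$ in the bias, and also in the remainder. For $\lambda=1$, no bound on $\rho$ is needed. Inequality (3.2) then holds when $\|Rs\|_\infty$ stays below and away from one, which is the irrepresentable condition, and $\delta$ and $\|W\|_\infty/\bar t$ are small.

To compare with Qi *et al.* (2015), consider the following setting.

**Condition 2.** *There are constants $0\le c_1<c_2\le1$, $c_0>c_1/2$, $M_3>0$ and an integer $k\ge1$ such that*

1. *$\|X_2^TX_1/n\|=O(n^{-c_0})$ and $\|X^TX/n\|\le M_1$;*
2. *$q=O(n^{c_1})$ and $\beta_{\min}\ge M_3n^{(c_2-1)/2}$;*
3. *the errors are i.i.d. with mean zero and bounded moment of order $2k$.*

They assume in addition that $p=O(n^{c_4k})$, $0<c_4<c_1/2<c_0/2$ and $\|\beta\|\sim n^{c_3}$ with $c_3>0$. With normal errors, their assumptions give $\rho\sqrt q\to0$ and $\|\xi\|+\sqrt q\|W\|_\infty=O_P\{(q\log n/n)^{1/2}\}=o_P(\beta_{\min})$. Hence every part of Theorem 3.1 applies to their setting.

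Their Theorem 3.2 takes $\tau=n^{d_1}$ and $\lambda=n^{d_2}$ with

$$
-c_0<d_2<-c_1/2,\qquad 1/2+c_4<d_1+\max(0,c_1+d_2)+c_3<(1+c_2)/2. \tag{3.4}
$$

As printed in the accepted manuscript, this range is too wide. Take $X^TX=nI$, standard normal errors, $q=\lfloor n^{1/4}\rfloor$, $p=q+1$ and $\beta_j=1$ for $j\le q$. All their assumptions hold with

$$(c_0,c_1,c_2,c_3,c_4,k,d_1,d_2)=(2,\ 1/4,\ 1,\ 1/8,\ 1/10,\ 3,\ 3/4,\ -1).$$

By (2.2), correct signs require $|W|\le b\|z\|_1=O_P(n^{-1})$, whereas $W\sim\text{Normal}(0,1/n)$. The probability of correct signs therefore tends to zero. What is missing from (3.4) is an adequate lower bound on $\bar t$, and the next result supplies it.

**Corollary 3.2.** *Under Condition 2, with $p$ arbitrary, choose nonrandom $\tau>0$ and $\lambda$ such that $\lambda n^{c_0}\to\infty$ and $a\|\beta\|+\bar t\sqrt q=o(n^{(c_2-1)/2})$. Then both estimates have the signs of $\beta$ with probability*

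$$
1-O\big\{\min(p,n)\,(n\bar t^{\,2})^{-k}+n^{-(c_2-c_1)k}\big\}.
$$

*If $\min(p,n)(n\bar t^{\,2})^{-k}\to0$, both are also consistent in the Euclidean norm.*

The first two tuning requirements hold throughout (3.4). If $k(c_2-c_1)>1$, which can always be arranged for normal errors, all three can be met with $\lambda=1$ whatever the size of $p$.

### 3.3 Simultaneous consistency and exact rates for normal errors

For normal errors, the answer has a closed form. Define

$$
m=E\|W\|_\infty,\qquad \Delta=\min_{v\ge0}\|H(s+v\beta)\|,\qquad r_n^2=\operatorname{tr}(C^{-1})/n+m^2\Delta^2,
$$

and let $v_*$ be the smallest minimizer in the definition of $\Delta$.

**Condition 3.**

1. *The errors are i.i.d. standard normal, and each column of $X_2$ has squared norm at most $M_1n$.*
2. *$q\to\infty$, $nm^2\to\infty$, $\rho\sqrt q\to0$ and $m=o(\beta_{\min})$.*
3. *Either $H\beta=0$ for all $n$, or $\liminf\|H\beta\|/\|\beta\|>0$.*

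The last item says that $\beta$ is either an eigenvector of $C$ or is bounded away from being one. The intermediate case is covered by Theorem 3.1. The first item implies $m^2\le2M_1\log(2p)/n$, and $m^2\sim2\log(p-q)/n$ when $X^TX=nI$ and $p-q\to\infty$.

**Theorem 3.3.** *Assume Condition 3.*

*(a) With probability tending to one, $\mathcal E_\gamma\ge r_n/K$ and $\mathcal E_\beta\ge m\sqrt q/K$.*

*(b) Suppose that $r_n=o(\beta_{\min})$, and take*

$$
\lambda=\frac1{1+v_*\|\beta\|_1},\qquad \tau=\frac{(1+\epsilon_n)\,nm}{\lambda\|\beta\|_1},
$$

*where $\epsilon_n\downarrow0$ sufficiently slowly. Then both estimates are model selection consistent, $\|\hat\gamma-\beta\|=\{1+o_P(1)\}r_n$, and $\|\hat\beta-\beta\|=O_P(m\sqrt q)$.*

*(c) If $C=I$, or if both $\|H\beta\|/\|\beta\|$ and $nm^2\Delta^2/q$ are bounded away from zero, then $\mathcal E_\gamma\ge\{1-o_P(1)\}r_n$.*

When $\beta_{\min}$ is bounded away from zero, it follows that $\hat\gamma$ can be made simultaneously consistent if and only if $q/n\to0$ and $m\Delta\to0$. The Lasso and elastic net need $m\sqrt q\to0$. In the setting of (b), correct signs and the oracle rate $(q/n)^{1/2}$ are jointly attainable by $\hat\gamma$ if and only if $nm^2\Delta^2=O(q)$. They are never jointly attainable by $\hat\beta$.

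*Example 1.* If $C=I$, then $\Delta^2$ equals

$$\Delta_0^2=q-\|\beta\|_1^2/\|\beta\|^2,$$

the squared distance from $s$ to the line through $\beta$. Take $X^TX=nI$, $p=n\ge2q$ and $\beta_j=\pm1$. Regression by projection can be simultaneously consistent exactly when $q=o(n)$, as can oracle least squares. The elastic net needs $q\log n=o(n)$.

*Example 2.* If $C=(1-\varphi)I+\varphi ss^T$ with $0<\varphi<1$, then $C\beta=(1-\varphi)\beta+\varphi\|\beta\|_1s$. Hence $\Delta=0$ whatever the magnitudes of the coefficients. With $\lambda=\varphi$ we have $A=(\tau/n)C$, and (2.2) shows that $\hat\gamma=z$ exactly whenever the signs are correct.

## 4 Sparse regression by projection with Gaussian designs

### 4.1 Motivation

For independent random predictors, the requirement $\rho\sqrt q\to0$ restricts $q$ to be $o(\sqrt n)$. Wainwright (2009) showed that the Lasso recovers signs in a much larger range, with a sharp threshold at $n=2q\log(p-q)$. We now find the exact error whenever $n$ exceeds that threshold by a fixed factor.

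### 4.2 The exact error

**Theorem 4.1.** *Let the entries of $X$ and $\varepsilon$ be independent standard normal variables, and put $\ell=\log(p-q)$. Suppose that $q\to\infty$, $p\ge2q$, $\limsup2q\ell/n<1$ and $n\beta_{\min}^2/\ell\to\infty$. Then*

$$
\mathcal E_\gamma^2=\{1+o_P(1)\}\frac{q+2\Delta_0^2\,\ell}{n-2q\ell},\qquad
\mathcal E_\beta^2=\{1+o_P(1)\}\frac{2q\ell}{n-2q\ell}. \tag{4.1}
$$

*Both values are attained, together with model selection consistency, by $\lambda=1$ and a nonrandom $\tau$.*

The second formula serves as a benchmark, and has the form of the Lasso error formula of Oymak *et al.* (2013). If $2q\ell/n\to\vartheta\in(0,1)$, it gives $\mathcal E_\beta^2\to\vartheta/(1-\vartheta)$, so no tuning makes the Lasso or elastic net simultaneously consistent. In the same regime, regression by projection can be simultaneously consistent if and only if $\|\beta\|_1^2/(q\|\beta\|^2)\to1$.

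Unequal coefficients also benefit. If their magnitudes differ by a factor of at most $\Gamma$, the Pólya–Szegő inequality gives $\Delta_0^2/q\le\{(\Gamma-1)/(\Gamma+1)\}^2$. For $\Gamma=2$, projection asymptotically divides the best squared error by at least nine.

## 5 Discussion

Refitting the length removes the part of the penalty gradient that is parallel to $C\beta$. The remaining part, measured by $V$ or $m\Delta$, is a cost of correct selection that no tuning can avoid. When $\Delta^2$ has order $q$, the gain is at most a constant factor, and refitting all the selected coefficients has a better rate.

As in Qi *et al.* (2015), the tuning parameters in our upper bounds depend on unknown quantities. Our lower bounds cover cross-validation, but we do not claim that it attains them. For fixed designs outside the cases of Theorem 3.3(c), the optimal error is determined only up to constant factors.

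## Appendix: Proofs

We use four standard facts; see Vershynin (2018) for the first three.

- A $\sigma$-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\sigma^2)}$.
- For $0<\epsilon<1$, the unit ball or sphere of a $j$-dimensional normed space has an $\epsilon$-net of at most $(3/\epsilon)^j$ points.
- For standard Gaussian $X_1$ with $q\le n$, $\|C-I\|=O_P\{(q/n)^{1/2}\}$.
- Under Condition 2, $E|x^T\varepsilon|^{2k}=O(\|x\|^{2k})$ uniformly in $x$, by the Marcinkiewicz–Zygmund inequality.

### A.1 An identity for the projected estimate

Let $\Pi=HC=I-\beta\beta^TC/(\beta^TC\beta)$. Then $\Pi\beta=0$ and $\|\Pi\|\le K$.

**Lemma A.1.** *Let $u\in\mathcal U$ have parameters $(a,t)$, and write its projected version as $\hat\gamma=u/\omega$. Put*

$$e=\hat\gamma-\beta,\qquad \alpha=a\omega,\qquad g=ts+\alpha\beta,\qquad N=\omega I+\alpha C^{-1}.$$

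*Then $\omega>0$, $\omega+\alpha/M_1\le1$, $\|N\|\le M_1/M_2$, and*

$$
Ne=\xi+(1-\omega)\beta-C^{-1}g,\qquad \|W+Rg+\alpha Re\|_\infty\le t. \tag{A.1}
$$

*Moreover,*

$$
\|Hg\|\le K(\|\xi\|+\|e\|),\qquad \|\xi\|\le K\|e\|+\|Q\xi\|, \tag{A.2}
$$

$$
\|e-\xi+Hg\|\le K\|e\|\,(\|e\|+\|\xi\|+\|g\|)/\|\beta\|, \tag{A.3}
$$

$$
\|e\|\le K(\|\xi\|+\|\mu u-\beta\|)\quad\text{for every real }\mu. \tag{A.4}
$$

*Proof.* By (2.2),

$$
\frac1\omega=\frac{z^TCu}{u^TCu}=1+\frac{a\|u\|^2+t\|u\|_1}{u^TCu}\ge1+\frac a{M_1}.
$$

This gives the bounds on $\omega$, $\alpha$ and $N$. Substituting $u=\omega(\beta+e)$ in (2.2) gives (A.1). Applying $\Pi$ and $I-Q$ to (A.1) gives

$$\Pi Ne=\Pi\xi-Hg,\qquad (I-Q)Ne=(I-Q)\xi,$$

and (A.2) follows.

In the inner product defined by $C$, $\hat\gamma$ is the orthogonal projection of $z$ onto the line through $u$. This gives (A.4), and also $(\beta+e)^TC(e-\xi)=0$. Therefore

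$$
e-\xi+Hg=\Pi(I-N)e+(I-\Pi)(e-\xi)=\Pi(I-N)e-\frac{e^TC(e-\xi)}{\beta^TC\beta}\,\beta .
$$

Now $\|I-N\|\le1-\omega+\alpha/M_2$. By (A.1), $(1-\omega)\|\beta\|\le K(\|e\|+\|\xi\|+\|g\|)$. Since $s^T\beta>0$,

$$\|g\|^2\ge qt^2+\alpha^2\|\beta\|^2, \tag{A.5}$$

so $\alpha\le\|g\|/\|\beta\|$. These bounds prove (A.3). ∎

### A.2 Proof of Theorem 3.1

The constraints in (3.1) say that $F=\max(F_1,F_2)\le0$, where

$$
F_1(t,\alpha)=(\beta^Tg-\beta^TC\beta)/\|\beta\|,\qquad F_2(t,\alpha)=\sqrt q\,(\|W+Rg\|_\infty-t)
$$

are convex. We have $\|Rs\|_\infty\le\rho\sqrt q\le\eta$. For small $\eta$ the point $(2\|W\|_\infty,0)$ is feasible, which gives the bound on $V$.

Let $B=M_2\|\beta\|/4$ and $t_0=2B/\sqrt q$. For small $\eta$,

$$F(t_0,0)\le-B,\qquad \|H(t_0s)\|\le2B/M_2.$$

We use the standard device of mixing with this strictly feasible point. If $F(t,\alpha)\le x$ with $x\ge0$, the convex combination giving weight $\min(1,x/B)$ to $(t_0,0)$ is feasible. Hence

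$$V\le\|Hg\|+2x/M_2. \tag{A.6}$$

(a) Take $u\in\mathcal U$ and use the notation of Lemma A.1. Multiplying the equality in (A.1) by $\beta^TC$ gives $F_1\le K(\|\xi\|+\|e\|)$. The inequality in (A.1) gives $F_2\le M_1\rho\sqrt q\,\|e\|$. By (A.6) and (A.2), $V\le K(\|\xi\|+\|e\|)$, and so $\|\xi\|+V\le K(\|e\|+\|Q\xi\|)$.

(b) The feasible set is compact, and $\alpha\le M_1$ on it. Choose the minimizer $(t,\alpha)$ of smallest Euclidean norm. It has $F_2=0$, since otherwise $t>0$ and the point could be scaled down. Thus

$$\sqrt q\,t\le\eta\|\beta\|+\eta(\sqrt q\,t+M_1\|\beta\|),$$

and $t\le t_0$ for small $\eta$.

Fix $T$ with $\|\xi\|+V<T\le2\eta\beta_{\min}$. Then $T\le B$. Mixing with weight $T/B$ on $(t_0,0)$ gives a point, again written $(t,\alpha)$, with

$$F\le-T,\qquad t\le t_0,\qquad \|Hg\|\le KT.$$

For this part only, define $\omega=1-\beta^Tg/(\beta^TC\beta)>0$ and $N=\omega I+\alpha C^{-1}$. Since $t\|\beta\|_1\le\beta^TC\beta/2$, we have $\omega+\alpha/M_2\ge1/2$. Hence $N\succeq\{M_2/(2M_1)\}I$. Put

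$$f=N^{-1}(\xi-Hg),\qquad u=\omega(\beta+f),\qquad a=\alpha/\omega .$$

Then $\|f\|\le KT<\beta_{\min}$ for small $\eta$, so $u$ has the signs of $\beta$. Since $Hg=C^{-1}g-(1-\omega)\beta$, we have $C(z-u)=g+\alpha f=au+ts$. For small $\eta$ we also have

$$\|W+R(g+\alpha f)\|_\infty\le t-T/\sqrt q+K\rho T<t .$$

Therefore $u\in\mathcal U$, and (A.4) with $\mu=1/\omega$ gives $\mathcal E_\gamma\le KT$. Let $T$ decrease to $\|\xi\|+V$.

(c) For $u\in\mathcal U$, the vector $h=C(z-u)=au+ts$ has $\|h\|\ge t\sqrt q$. Hence $\|W\|_\infty\le t+\rho\|h\|\le2\|h\|/\sqrt q$. Finally, $\|h\|\le M_1(\|u-\beta\|+\|\xi\|)$. ∎

### A.3 Proof of Theorem 3.2

Let $u=(C+A)^{-1}Cz$, $t=bs^Tu$ and $f=u-\beta=(C+A)^{-1}(C\xi-A\beta)$. The definition of $\delta$ gives $\|A\|\le\delta$ and $\|\xi\|\le\delta\|\beta\|$. Hence

$$\|f\|\le K(\|\xi\|+\|A\beta\|)\le K\delta\|\beta\|.$$

We claim that $|f_j|\le K\delta|\beta_j|$ for every $j$. Suppose first that the minimum in $\delta$ is attained by its first term. With $\mu=1+\beta^TA\beta/(\beta^TC\beta)\in[1,1+K\delta]$,

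$$\mu u-\beta=(C+A)^{-1}C(\mu\xi-HA\beta).$$

The right side has norm at most $K\delta\beta_{\min}$, which proves the claim in this case. Otherwise, use

$$f=\xi-aC^{-1}u-tC^{-1}s,\qquad |t-\bar t|\le\bar t\,\|f\|_\infty/\beta_{\min}.$$

These give $\|f\|_\infty\le K\delta\beta_{\min}+\delta\|f\|_\infty$, and the claim again follows.

For small $\eta$, therefore, $u$ has the signs of $\beta$, $t=b\|u\|_1$ and $|t-\bar t|\le K\delta\bar t$. Since $Au=A\beta+af+(t-\bar t)s$, condition (3.2) implies (2.2) with strict inequality. Thus $\hat\beta=u$. The first line of (3.3) follows from $f-\xi+C^{-1}A\beta=-C^{-1}Af$.

In the notation of Lemma A.1,

$$g=\omega\{A\beta+b(s^Te)s\},\qquad 0\le1-\omega\le u^TAu/(u^TCu)\le K\delta .$$

By (A.4), $\|e\|\le K\delta\|\beta\|$, and hence $\|g\|\le K\delta\|\beta\|$. Now (A.3) gives

$$\|e-\xi+HA\beta\|\le K\delta(\|e\|+\|HA\beta\|).$$

For small $\eta$ this implies $\|e\|\le K(\|\xi\|+\|HA\beta\|)$, and the second line of (3.3) follows. ∎

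### A.4 Proof of Corollary 3.2

We have $\rho=O(n^{-c_0})$, $a\|\beta\|\le\bar t/\lambda$ and $bq\le\bar t/\beta_{\min}$. The assumptions therefore give

$$
a+bq\to0,\quad \|A\beta\|=o\{\min(1,\beta_{\min})\},\quad \|Rs\|_\infty\to0,\quad \|RA\beta\|_\infty+a\rho\|\beta\|=o(\bar t).
$$

For large $n$, Theorem 3.2 thus applies whenever $\|W\|_\infty\le\bar t/2$ and $\|\xi\|\le\eta'\beta_{\min}$, with $\eta'$ a small constant. Since $E\|\xi\|^{2k}=O\{(q/n)^k\}$, the second event fails with probability $O(n^{-(c_2-c_1)k})$.

Write $W_j=w_j^T\varepsilon/\sqrt n$, where $\sqrt n\,w_j$ is the residual of the $j$th column of $X_2$ after regression on $X_1$. Then $\|w_j\|^2\le M_1$ and $\sum_j\|w_j\|^2\le\operatorname{tr}(X^TX/n)\le M_1\min(p,n)$. Hence $\sum_jE|W_j|^{2k}=O\{\min(p,n)n^{-k}\}$, and Markov's inequality bounds the failure probability of the first event. Consistency follows from (3.3), because $q/n\to0$ and $\|A\beta\|\to0$. ∎

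### A.5 Proof of Theorem 3.3

Since $\xi\sim\text{Normal}(0,C^{-1}/n)$ and $q\to\infty$, we have $\|\xi\|^2=\{1+o_P(1)\}\operatorname{tr}(C^{-1})/n$ and $\|Q\xi\|=o_P(\|\xi\|)$. Therefore, uniformly over $h$ in the range of $Q$,

$$\|\xi-h\|^2=\{1+o_P(1)\}\{\operatorname{tr}(C^{-1})/n+\|h\|^2\}. \tag{A.7}$$

This range contains $Hs$ and $H\beta$. Note also that $r_n=O(m\sqrt q)=o(\|\beta\|)$.

For fixed $h\in\mathbb R^{p-q}$, $\|W+h\|_\infty$ is a $(M_1/n)^{1/2}$-Lipschitz function of $\varepsilon$. Its mean is at least $m$, by symmetry and convexity. Concentration gives $\|W\|_\infty=\{1+o_P(1)\}m$. Now apply concentration on an $\epsilon m$-net of $\{h\in\operatorname{span}(Rs,R\beta):\|h\|_\infty\le3m\}$, whose size is bounded for fixed $\epsilon$. Larger $h$ are handled by the triangle inequality. We obtain

$$\inf_{g\in\operatorname{span}(s,\beta)}\|W+Rg\|_\infty\ge\{1-o_P(1)\}m. \tag{A.8}$$

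(a) It suffices to consider $u\in\mathcal U$ with $\|e\|\le2r_n$. All bounds here and in (c) are uniform over such $u$. Since $\alpha\|Re\|_\infty\le2M_1\rho r_n=o(m)$, (A.1) and (A.8) give $t\ge\{1-o_P(1)\}m$. Therefore

$$\|Hg\|\ge t\Delta\ge\{1-o_P(1)\}m\Delta. \tag{A.9}$$

Together with (A.2), this gives $r_n\le K\|e\|$ with probability tending to one. The bound on $\mathcal E_\beta$ follows from Theorem 3.1(c).

(b) If $H\beta=0$, then $v_*=0$. Otherwise $v_*\|H\beta\|\le2\|Hs\|$. In both cases $v_*\|\beta\|=O(\sqrt q)$. The stated tuning gives $\bar t=(1+\epsilon_n)m$ and $A\beta=\bar t(s+v_*\beta)$. Consequently

$$a+bq=O(m/\beta_{\min}),\qquad \|A\beta\|=O(m\sqrt q),\qquad \|HA\beta\|=\bar t\Delta,$$

and $\delta=o_P(1)$. The left side of (3.2) is $\{1+o_P(1)\}m$, uniformly in $\epsilon_n\in[0,1]$. Thus (3.2) holds with probability tending to one if $\epsilon_n$ decreases slowly enough. Apply (3.3) and (A.7).

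(c) If $C=I$, Lemma A.1 applies with $M_1=M_2=1$, and $\|\Pi\|\le1$. So $\|e\|\ge\|\Pi Ne\|=\|\Pi\xi-Hg\|$. Since $\xi-\Pi\xi$ is a multiple of $\beta$, (A.7) and (A.9) give the result.

In the other case, $r_n=O(m\Delta)$. By (A.2), $t\Delta\le\|Hg\|=O_P(r_n)$, so $t=O_P(m)$. Next, $\alpha\|H\beta\|\le\|Hg\|+t\|Hs\|=O_P(m\sqrt q)$, and hence $\|g\|=O_P(m\sqrt q)=o_P(\|\beta\|)$. By (A.3), $\|e-\xi+Hg\|=o_P(r_n)$. Again apply (A.7) and (A.9). ∎

### A.6 Proof of Theorem 4.1

Since $\ell\to\infty$, we have $q/n\to0$ and $\|C-I\|=o_P(1)$. Let $t_*^2=2\ell/(n-2q\ell)$, so that

$$1+qt_*^2=n/(n-2q\ell),\qquad t_*^2=(2\ell/n)(1+qt_*^2). \tag{A.10}$$

The oracle residual $r_0=y-X_1z$ is orthogonal to the columns of $X_1$, and $\|r_0\|^2=\{1+o_P(1)\}n$.

*Step 1: a uniform norm calculation.* Let $L$ be a fixed two-dimensional subspace containing $s$ and $\beta$, and let $\zeta(g)=\xi-(C^{-1}-I)g$. We show that, uniformly in $g,h\in L$,

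$$\|\zeta(g)-h\|^2=\{1+o_P(1)\}\{(q/n)(1+\|g\|^2)+\|h\|^2\}. \tag{A.11}$$

In an orthonormal basis whose first two vectors span $L$, write $X_1=(G_1,G_2)$. Put $G=(\varepsilon,G_1)$, and let $x\in\mathbb R^3$ consist of $1$ followed by the two coordinates of $g$. Then $C\zeta(g)=X_1^TGx/n-g$.

Because $G^TG/n=I+O_P(n^{-1/2})$, the component of $C\zeta(g)$ in $L$ has norm $O_P(n^{-1/2})\|x\|$. The other component is $G_2^TGx/n$. Given $G$, the $q-2$ rows of $G_2^TG$ are independent $\text{Normal}(0,G^TG)$ vectors. By the law of large numbers, this component has squared norm $\{1+o_P(1)\}(q/n)\|x\|^2$, uniformly in $x$. Since $q\to\infty$ and $\|C-I\|=o_P(1)$, (A.11) follows.

*Step 2: every $u\in\mathcal U$ has $t\ge\{1-o_P(1)\}t_*$.* Let $J=\lceil\log_2q\rceil$ and

$$S=\operatorname{span}\{r_0,\ X_1C^jz,\ X_1C^js:\ 0\le j<J\}.$$

This subspace is independent of $X_2$. Its dimension is $O(\ell)$, because $q\le p-q$. Condition on $(X_1,\varepsilon)$. With probability tending to one, every column of $X_2$ has a projection of norm at most $K\sqrt\ell$ on $S$, and of norm at most $\sqrt q+2\sqrt\ell$ on the column space of $X_1$.

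For a fixed unit vector $x$, fixed $\epsilon\in(0,1)$ and large $\ell$, independence of the columns and the normal tail estimate give

$$\Pr\{\|X_2^Tx\|_\infty\le(1-\epsilon)\sqrt{2\ell}\}\le\exp(-e^{\epsilon\ell}).$$

An $\epsilon$-net of the unit sphere of $S$ has $e^{O(\ell)}$ points, and passing to the net changes $\|X_2^Tx\|_\infty$ by at most $K\epsilon\sqrt\ell$. Hence

$$\|X_2^Tx\|_\infty\ge\{1-o_P(1)\}\sqrt{2\ell}\,\|x\|\quad\text{uniformly in }x\in S. \tag{A.12}$$

For $u\in\mathcal U$, let $w=z-u=(C+aI)^{-1}(az+ts)$ and $r=y-X_1u=r_0+X_1w$. With $D=(I-C)/(1+a)$,

$$(I-D^J)w=(1+a)^{-1}\sum_{j<J}D^j(az+ts),$$

so $r-X_1D^Jw\in S$. When $\|C-I\|\le1/2$, we have $\|X_1D^Jw\|\le\|X_1w\|/q\le\|r\|/q$, because $D$ commutes with $C$. It follows that

$$\|X_2^TX_1D^Jw\|_\infty\le(\sqrt q+2\sqrt\ell)\|r\|/q=o(\sqrt\ell)\|r\|.$$

Thus (A.12) holds for $x=r$ as well, uniformly over $\mathcal U$.

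By (2.2), $nt\ge\|X_2^Tr\|_\infty$ and $\|Cw\|\ge t\sqrt q$. The latter gives $\|r\|^2\ge\{1-o_P(1)\}n(1+qt^2)$. Therefore

$$t^2\ge\{1-o_P(1)\}(2\ell/n)(1+qt^2),$$

and the claim follows because $\limsup2q\ell/n<1$.

*Step 3: lower bounds.* Apply Lemma A.1 with $M_1$ and $M_2$ equal to the extreme eigenvalues of $C$, so that $\|N\|\le1+o_P(1)$. By (A.1), $Ne=\zeta(g)-h$ with $h=g-(1-\omega)\beta$. The vector $h$ differs from $ts$ by a multiple of $\beta$, so $\|h\|\ge t\Delta_0$. By (A.11) and (A.5),

$$\|e\|^2\ge\{1-o_P(1)\}\{(q/n)(1+qt^2)+t^2\Delta_0^2\}.$$

Also $\|u-\beta\|\ge t\sqrt q/\|C\|-\|\xi\|$, where $\|\xi\|=o_P(t_*\sqrt q)$. Step 2 and (A.10) now give both lower bounds in (4.1).

*Step 4: attainment.* Fix $\epsilon>0$. Take $\lambda=1$ and choose $\tau$ so that $\bar t=(1+\epsilon)t_*$. We verify the hypotheses of Theorem 3.2 with $M_1=2$ and $M_2=1/2$.

The component of $C^{-1}s$ along $s$ is $\{1+o_P(1)\}s$. The remaining component has norm $O_P(q/\sqrt n)$, and its law is invariant under rotations fixing $s$. Its largest coordinate is therefore $O_P\{(q\log q/n)^{1/2}\}=O_P(1)$. Also $\|\xi\|_\infty=O_P\{(\ell/n)^{1/2}\}$ and $bq\le\bar t/\beta_{\min}$. Hence $\delta=o_P(1)$.

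Conditioning on $(X_1,\varepsilon)$ gives $\|Rs\|_\infty=O_P\{(q\ell/n)^{1/2}\}=O_P(1)$. Since $W+\bar tRs=X_2^T(r_0+\bar tX_1C^{-1}s)/n$, it also gives

$$
\frac{\|W+\bar tRs\|_\infty^2}{\bar t^{\,2}}\le\{1+o_P(1)\}\left\{\frac{1-2q\ell/n}{(1+\epsilon)^2}+\frac{2q\ell}n\right\}.
$$

The last factor stays below and away from one. As $a=0$, (3.2) holds with probability tending to one.

By (3.3), $\|\hat\beta-\beta\|^2=\{1+o_P(1)\}q\bar t^{\,2}$. For $\hat\gamma$, write

$$\xi-\bar tHs=\zeta(\bar ts)-\bar t(s-\mu\beta),\qquad \mu=\|\beta\|_1/(\beta^TC\beta).$$

Since $\beta^TC\beta=\{1+O_P(n^{-1/2})\}\|\beta\|^2$, we have $\|s-\mu\beta\|^2=\Delta_0^2+O_P(q/n)$. As $\bar t\to0$, (A.11) gives

$$\|\xi-\bar tHs\|^2=\{1+o_P(1)\}\{(q/n)(1+q\bar t^{\,2})+\bar t^{\,2}\Delta_0^2\}.$$

The remainder in (3.3) is of smaller order, because $\|\xi\|^2=O_P(q/n)$ and $\delta=o_P(1)$. Letting $\epsilon$ decrease to zero sufficiently slowly and using (A.10) completes the proof. ∎
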